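\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sharpP}{\#{\tt P}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{A Short Proof of the Hardness of Optimal Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos proved that, unless ${\tt P}^{\sharpP}\subseteq{\tt ZPP}$, a revenue-optimal auction cannot be both computed and run in expected polynomial time. Their theorem holds even for one additive bidder whose item values are independent, each taking two rational values with rational probabilities. We give a short, elementary proof of the full theorem, including the $\sharpP$-hardness of deciding whether all optimal mechanisms give a specified item to a specified type with probability $0$ or all do so with probability $1$.

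On our instances, revenue maximization reduces to maximizing a concave function of one variable. The allocation of one item reveals the sign of one slope of this function, and binary search on these signs counts perfect matchings. The only outside result we use is Valiant's theorem on the permanent.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller has several items and knows the distribution of a bidder's values for them. How should the items be sold so as to maximize expected revenue? For one item, the answer is a posted price~\cite{Myerson81}. For many items, it is the solution of a linear program with a block of variables for each possible valuation. If the values of $n$ items are independent and each has two possibilities, then the input consists of $3n$ numbers while the program has $2^n$ blocks. Daskalakis, Deckelbaum and Tzamos showed that the problem is intractable already in this case.

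\begin{theorem}[{\cite[Theorem 1]{DDT14}}]\label{thm:main}
Restrict attention to instances with one additive, quasi-linear bidder whose item values are independent, each taking two positive rational values with rational probabilities.
\begin{enumerate}
\item[(a)] Unless ${\tt P}^{\sharpP}\subseteq{\tt ZPP}$, the optimal mechanism design problem (Section~\ref{sec:problem}) has no expected polynomial-time solution on these instances.
\item[(b)] Suppose we are given an instance, an item and a type, with the promise that either all optimal mechanisms give this item to this type with probability $1$, or all do so with probability $0$. Deciding which is the case is $\sharpP$-hard.
\end{enumerate}
\end{theorem}

\noindent Our contribution is a simpler proof. The original one passes through three exponential-size linear programs, solves the last as a minimum-cost flow, and returns to mechanisms by complementary slackness and a supermodularity lemma. It then introduces a ranking problem on subsets of fixed size and proves it hard. Finally it embeds that problem by searching numerically for a suitable probability, which requires estimates on a rational function of high degree and on its derivative. We replace all of this with three short lemmas about one explicit family of instances, followed by a direct reduction from counting perfect matchings.

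\subsection{The Optimal Mechanism Design Problem}\label{sec:problem}

We use the formulation of the problem (OMD) from~\cite{DDT14}, specialized to one bidder.

\medskip\noindent{\sc Input:} For each item, its two possible values and their probabilities, written in binary. There is one copy of each item. The bidder's \emph{type} is her vector of values. Her utility is the total value of the items she receives minus her payment.

\smallskip\noindent{\sc Desired Output:} A mechanism of maximum expected revenue, when the bidder maximizes her expected utility and is free to stay out. It may be randomized, may have any format, and may be encoded in any way.

\medskip\noindent An \emph{expected polynomial-time solution} is a pair of expected polynomial-time algorithms. The first, $\mathcal C$, maps an instance to an encoding of an optimal mechanism. The second, $\mathcal S$, takes the instance, this encoding and a type, and samples the allocation and payment that this type obtains in equilibrium.

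As in~\cite{DDT14}, $\sharpP$-hardness refers to polynomial-time Turing reductions. Every query of our reduction satisfies the promise in part~(b).

\subsection{Techniques}\label{sec:techniques}

Let $z$ be the utility of the type that values every item highly. On our instances, the best revenue for a given $z$ is obtained by offering the bundle of all items at a discount of $z$ from its highest possible value, and selling lotteries to the types that cannot afford it. This revenue is a concave, piecewise linear function of $z$. Its slope between consecutive integers $c$ and $c+1$ is a weighted count of the types whose total value is within $c$ of the highest. The optimal discount lies above or below that interval according to the sign of the slope.

The main simplification comes from the choice of instances. We include an item whose values are chosen so that the slope equals, up to a positive factor,
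\[
\lambda J(c)-1 .
\]
Here $\lambda>0$ is a parameter that we may set freely, and $J(c)$ is a weighted count of knapsack solutions that \emph{does not depend on $\lambda$}. To compare $J(c)$ with a positive number, we set $\lambda$ to the reciprocal of that number. No parameter has to be located numerically. Moreover, binary search recovers $J(c)$ exactly, so we may subtract two of its values, and all unwanted subsets cancel. This removes the need for an intermediate ranking problem. The steps are as follows.

\begin{itemize}
\item In Section~\ref{sec:onevar} we define the instances and find the best revenue for each $z$.
\item In Section~\ref{sec:char} we show that one allocation probability, in any optimal mechanism, reveals the sign of $\lambda J(c)-1$.
\item In Section~\ref{sec:hardness} we use these signs to count perfect matchings.
\end{itemize}

\subsection{Related Work}\label{sec:related}

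The closest work is~\cite{DDT14} itself, and we keep several of its ideas: bounding revenue through the incentive constraints between adjacent types; arranging that only the highest type has a positive coefficient in this bound; the form of the optimal utility function; and reading the answer from an item whose two values differ by~$1$. Our Lemma~\ref{lem:upper} does the work of their flow analysis with a termwise inequality. Our Lemma~\ref{lem:attain} treats directly the one case of their supermodularity lemma that is needed. No result of that paper is assumed.

An extra item with an adjustable parameter was used to show hardness of pricing the grand bundle in~\cite{DDT12}. Chen, Matikas, Paparas and Yannakakis~\cite{CMPY18} use such an item to show hardness of optimal \emph{deterministic} mechanisms for independent two-point values. They also show that the problem is in polynomial time when the two-point values are identically distributed.

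Liu, Liu and Wang~\cite{LLW26} recently proved hardness for one additive bidder with identically distributed values, when the size of the support is part of the input. Their proof has a similar outline to ours: comparison with a one-parameter family of mechanisms, binary search over half-integer thresholds, and a difference of two threshold counts. It relies on large supports and on a perturbation analysis, and it does not give Theorem~\ref{thm:main}. Finally, our encoding of matchings by digits is Karp's encoding of exact covers as subset sums~\cite{Karp72}.

\section{Preliminaries}\label{sec:prelim}

The items are $N=\{0,1,\dots,n\}$, and $[n]=\{1,\dots,n\}$. Item $i$ has a \emph{low} value $a_i>0$ and a \emph{high} value $a_i+d_i$, where $d_i>0$. We identify a type with the set $L\subseteq N$ of items whose value is \emph{low}, and write $\vec v(L)$ for its value vector. Thus $\emptyset$ is the highest type. We write $d(L)=\sum_{i\in L}d_i$ and $x^+=\max\{x,0\}$.

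Fix a mechanism of any format and an equilibrium of it. Let $q_i(L)\in[0,1]$ be the probability that type $L$ receives item $i$, let $\tau(L)$ be her expected payment, and let $u(L)=\vec v(L)\cdot\vec q(L)-\tau(L)$ be her expected utility. Type $K$ could copy the strategy of type $L$, and every type could stay out. Hence, for all $K,L\subseteq N$,
\begin{align}
u(K)&\ \ge\ u(L)+\sum_{i\in L\setminus K}d_iq_i(L)-\sum_{i\in K\setminus L}d_iq_i(L),\tag{BIC}\\
u(L)&\ \ge\ 0.\tag{IR}
\end{align}
Call a pair $(q,u)$ \emph{feasible} if all $q_i(L)$ lie in $[0,1]$ and (BIC) and (IR) hold. Its revenue is
\[
\Rev(q,u)=\mathbb E_L\big[\vec v(L)\cdot\vec q(L)-u(L)\big].
\]
Conversely, every feasible pair arises from truthful reporting in the mechanism that, on report $L$, allocates each item $i$ with probability $q_i(L)$ and charges $\vec v(L)\cdot\vec q(L)-u(L)$. So an optimal mechanism, whatever its format, induces a feasible pair of maximum revenue.\footnote{This is the revelation principle. It remains true if the bidder breaks ties toward higher payments, as in~\cite{DDT14}, since this cannot lower the revenue of the direct mechanism just described.} The maximum is attained, because it is the value of a feasible linear program bounded by the expected total value of the items.

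\section{A One-Variable Approach}\label{sec:onevar}

\subsection{The Instances}

\begin{definition}\label{def:instance}
Let $n\ge2$, let $d_0,\dots,d_n$ be positive integers, and let $\lambda>0$ be rational. Put
\[
r_0=\lambda+n,\qquad r_1=\dots=r_n=\lambda .
\]
In the instance $I(d,\lambda)$, each item $i$ independently has the low value $r_id_i$ with probability $\frac1{n+1}$, and the high value $(r_i+1)d_i$ otherwise.
\end{definition}

Type $L$ has probability $\big(\frac n{n+1}\big)^{n+1}n^{-|L|}$. Writing $r(L)=\sum_{i\in L}r_i$, we define
\[
\mu(L)=n^{-|L|}\big(\lambda-r(L)\big),\qquad
g(z)=\sum_{L\subseteq N}\mu(L)\,\big(z-d(L)\big)^+\quad(z\ge0).
\]
Note that $\mu(L)\le0$ for every $L\ne\emptyset$, and $\mu(L)<0$ whenever $0\in L$.

\subsection{An Upper Bound on Revenue}

Let $h(L)=\sum_{i\notin L}(r_i+1)d_i$ be the total value of the high items of type $L$. The constants $H=\mathbb E_L[h(L)]$ and $\gamma=\big(\frac n{n+1}\big)^n$ depend only on the instance.

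\begin{lemma}\label{lem:upper}
Let $(q,u)$ be feasible for $I(d,\lambda)$, and let $z=u(\emptyset)$. Then $\Rev(q,u)\le H+\gamma g(z)$. Equality holds if and only if, for every type $L$,
\begin{enumerate}
\item[(i)] $q_i(L)=1$ for $i\notin L$, and $d_iq_i(L)=u(L\setminus\{i\})-u(L)$ for $i\in L$; and
\item[(ii)] $u(L)=(z-d(L))^+$ if $\mu(L)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in L$, (BIC) with $K=L\setminus\{i\}$ gives $d_iq_i(L)\le u(L\setminus\{i\})-u(L)$. For $i\notin L$ we have $q_i(L)\le1$. So the payment of type $L$ satisfies
\[
\tau(L)\ \le\ h(L)+\sum_{i\in L}r_i\big(u(L\setminus\{i\})-u(L)\big)-u(L),
\]
with equality exactly when (i) holds at $L$. Multiply by $n^{-|L|}$ and sum over $L$. The quantity $u(L)$ occurs in the bound for $L$, and in the bound for $L\cup\{i\}$ for each $i\notin L$. Since $r(N)=(n+1)\lambda+n$, its total coefficient is
\[
n^{-|L|}\left(\frac{r(N)-r(L)}{n}-r(L)-1\right)=\frac{n+1}{n}\,\mu(L).
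\]
Multiplying by $\big(\frac n{n+1}\big)^{n+1}$ turns the weights into probabilities and gives
\[
\Rev(q,u)\ \le\ H+\gamma\sum_{L\subseteq N}\mu(L)\,u(L).
\]
Type $L$ can copy type $\emptyset$ or stay out, so $u(L)\ge(z-d(L))^+$. This is an equality for $L=\emptyset$, and $\mu(L)\le0$ for all other $L$. Hence the last sum is at most $g(z)$, with equality exactly when (ii) holds for all $L$.
\end{proof}

\subsection{Attaining the Bound}

\begin{lemma}\label{lem:attain}
For every $z\ge0$, some feasible pair for $I(d,\lambda)$ has revenue $H+\gamma g(z)$.
\end{lemma}

\begin{proof}
Set $u(L)=(z-d(L))^+$ for all $L$, and define $q$ by condition (i). By Lemma~\ref{lem:upper} it suffices to check feasibility. Clearly (IR) holds, and $q_i(L)\in[0,1]$ because $x\mapsto x^+$ is nondecreasing and $1$-Lipschitz.

For (BIC), fix $K$ and $L$. The function $\varphi(x)=(z-d(L)+x)^+-(z-d(L))^+$ is convex with $\varphi(0)=0$, so it is superadditive on $x\ge0$. Therefore
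\[
\sum_{i\in L\setminus K}d_iq_i(L)=\sum_{i\in L\setminus K}\varphi(d_i)\ \le\ \varphi\big(d(L\setminus K)\big)=u(K\cap L)-u(L).
\]
Since $q_i(L)=1$ for $i\in K\setminus L$, the right side of (BIC) is at most $u(K\cap L)-d(K\setminus L)$. By the Lipschitz property, this is at most $u(K)$.
\end{proof}

\section{Characterizing the Optimal Allocation}\label{sec:char}

For a positive integer $c$, define
\[
J(c)=\sum_{L\subseteq[n]:\ d(L)\le c}(1-|L|)\,n^{-|L|}.
\]
This quantity is determined by $c$ and $d_1,\dots,d_n$, and does not involve $\lambda$.

\begin{lemma}\label{lem:readout}
Suppose $d_0=c$ and $d_1=1$. Every optimal mechanism for $I(d,\lambda)$ gives item $1$ to type $\{0,1\}$ with probability $1$ if $\lambda J(c)>1$, and with probability $0$ if $\lambda J(c)<1$.
\end{lemma}

\begin{proof}
Let $(q,u)$ be induced by an optimal mechanism. By Lemmas~\ref{lem:upper} and~\ref{lem:attain}, $z=u(\emptyset)$ maximizes $g$ on $[0,\infty)$, and conditions (i) and (ii) hold. As $\mu(\{0\})$ and $\mu(\{0,1\})$ are negative,
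\[
q_1(\{0,1\})=u(\{0\})-u(\{0,1\})=(z-c)^+-(z-c-1)^+ .
\]
This equals $1$ if $z\ge c+1$, and $0$ if $z\le c$.

The function $g$ is concave on $[0,\infty)$: the term for $\emptyset$ is linear there, and every other term is a nonpositive multiple of a convex function. Since every $d(L)$ is an integer, $g$ is linear on $[c,c+1]$, with slope $\sum_{L:\,d(L)\le c}\mu(L)$. The only set in this sum that contains item $0$ is $\{0\}$, and $\mu(\{0\})=-1$. For $L\subseteq[n]$ we have $\mu(L)=\lambda(1-|L|)n^{-|L|}$. So the slope is $\lambda J(c)-1$. By concavity, a positive slope forces $z\ge c+1$, and a negative slope forces $z\le c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Hardness of Mechanism Design}\label{sec:hardness}

We use Valiant's theorem~\cite{Valiant79}: computing the permanent of a $0/1$ matrix, or equivalently counting the perfect matchings of a bipartite graph, is $\sharpP$-hard under polynomial-time Turing reductions.

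\subsection{Hardness of the Promise Problem: Reduction from Perfect Matchings}

Suppose we have an oracle for the problem in part~(b).

\paragraph{Computing $J$.}
Let $d_1=1$, and let $d_2,\dots,d_n$ and $c$ be any positive integers. In the sum defining $J(c)$, the empty set contributes $1$ and all other terms are nonpositive. Using $\binom nj n^{-j}\le 1/j!$, we get
\[
1\ \ge\ J(c)\ \ge\ 1-\sum_{j\ge2}\frac{j-1}{j!}\ =\ 0 .
\]
Hence $X=n^nJ(c)$ is an integer between $0$ and $n^n$. To test whether $X\ge m$ for an integer $1\le m\le n^n$, set
\[
d_0=c,\qquad \lambda=\frac{n^n}{m-\frac12},
\]
and ask the oracle about item $1$ and type $\{0,1\}$ in $I(d,\lambda)$. The number $\lambda J(c)=X/(m-\frac12)$ is greater than $1$ if $X\ge m$, and less than $1$ otherwise. By Lemma~\ref{lem:readout}, the promise holds and the answer settles the test. Binary search therefore finds $J(c)$ with $O(n\log n)$ queries, each of size polynomial in the size of $(c,d_1,\dots,d_n)$.

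\paragraph{Counting matchings.}
Let $G$ be a bipartite graph with vertices $1,\dots,2k$ and edges $e_2,\dots,e_n$. We may assume $k,n\ge2$, as the other cases are trivial. Put
\[
d_1=1,\qquad d_i=n^s+n^t\ \text{ for } e_i=\{s,t\},\qquad T=\sum_{s=1}^{2k}n^s .
\]
These numbers have $O(k\log n)$ bits. For $L\subseteq[n]$, compute $d(L)$ in base $n$. There are only $n-1$ edges, so no carries occur. The units digit records whether $1\in L$, and the digit of $n^s$ counts the edges indexed by $L$ that meet vertex $s$. Thus $d(L)=T$ exactly when $1\notin L$ and $L$ indexes a perfect matching, in which case $|L|=k$. It follows that
\[
J(T)-J(T-1)=(1-k)\,n^{-k}\cdot\#\{\text{perfect matchings of }G\}.
\]
Since $k\ge2$, two evaluations of $J$ give the number of perfect matchings. This proves part~(b).

\subsection{Hardness of Computing and Running an Optimal Mechanism}

Let $(\mathcal C,\mathcal S)$ be an expected polynomial-time solution to OMD on the instances of Theorem~\ref{thm:main}. To answer one of the queries above, run $\mathcal C$ on the instance, run $\mathcal S$ on the resulting encoding and the type $\{0,1\}$, and check whether item $1$ is allocated.\footnote{Restart $\mathcal C$ whenever it exceeds twice its expected time bound. This takes at most two attempts in expectation and ensures that the encoding passed to $\mathcal S$ has polynomial length.} The allocation probability is $0$ or $1$, and it is the same for all optimal mechanisms, so this single sample gives the correct answer with certainty. We can therefore count perfect matchings without error in expected polynomial time. By Valiant's theorem, ${\tt P}^{\sharpP}\subseteq{\tt ZPP}$. This proves part~(a). \qed

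\begin{remark}
Corollary 1 of~\cite{DDT14} follows as well. It is $\sharpP$-hard to compute circuits, or any other efficiently evaluable description, for the allocation probabilities and prices of an optimal truthful mechanism on these instances, since evaluating $q_1(\{0,1\})$ answers our queries.
\end{remark}

\section{Conclusion}

The hardness of optimal mechanism design for independent two-point values can be traced to a single decision of the seller, namely how much to discount the grand bundle. On our instances, whether one more unit of discount pays off depends on a weighted knapsack count, and every optimal mechanism displays the answer in one allocation probability. Like the original argument, ours uses exponentially large values and exact optimality, and we make no claim about the hardness of approximation.

\end{document}
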